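# Generic Solution Existence for Infinite Horizon Quadratic Programming

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study infinite horizon quadratic programs with staircase constraints, bounded stage sizes, and bounded positive semi-definite stage costs whose positive eigenvalues are bounded away from zero. Such a program, if feasible, is known to have an optimal solution when the constraint operator, restricted to the kernel of the cost, has closed range. We ask when this hypothesis is generic in the uniform norm on the constraint matrices. The answer depends only on an integer walk which, in each period, falls by the number of constraints and rises by the nullity of the cost. If the number of consecutive steps crossing a common level is bounded, the hypothesis holds on an open dense set. Otherwise it fails on a non-empty open set. When every period has more variables than constraints, the same alternative holds for solution existence for all feasible right-hand sides. In the bounded case we also find the exact order $\epsilon^p$ of the minimum modulus that can be guaranteed by changing the data by at most $\epsilon$. The integer $p$ is read off from the walk, and the constants do not depend on the horizon. We illustrate the results with a production planning problem.

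## 1 INTRODUCTION

Let $(\mathcal S)$ be the problem

$$\min \sum_{j=1}^\infty \langle x_j,Q_jx_j\rangle$$

subject to

$$A_{i,i-1}x_{i-1}+A_{ii}x_i=b_i,\quad i=1,2,\dots,\qquad \sum_{j=1}^\infty\|x_j\|^2<\infty. \qquad (\mathcal S)$$

Here $x_0=0$, $x_j\in\mathbf R^{n_j}$ and $b_i\in\mathbf R^{m_i}$. We assume throughout that $m_j,n_j\le D$ for some $D\ge1$, that all the matrices are uniformly bounded, and that the $Q_j$ are positive semi-definite with positive eigenvalues bounded away from zero. Write $A$ for the constraint operator and $Q=\oplus Q_j$. Put $K_j=\ker Q_j$, $\kappa_j=\dim K_j$, $K=\oplus K_j$ and $B=A|K$. The minimum modulus of an operator $T$ is

$$\alpha(T)=\inf\{\|Tx\|:\ x\perp\ker T,\ \|x\|=1\},$$

with $\alpha(0)=\infty$. It is positive exactly when $T$ has closed range, and $\alpha(T^*)=\alpha(T)$ (Goldberg, 1966).

Schochetman, Smith and Tsui (1997, Theorem 2.2) proved that if $B$ has closed range, then $(\mathcal S)$ has an optimal solution for every $b$ in the range of $A$. They also showed that $\inf_k\alpha(C_k)>0$ suffices, where $C_k$ is the $k$-period truncation of $B$, and they observed that this infimum can be hard to determine. It is therefore natural to fix the costs and the stage sizes, and to ask whether these conditions hold for *typical* constraint matrices. We show that counting settles the question.

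List the dimensions in the order

$$(d_1,d_2,d_3,d_4,\dots)=(m_1,\kappa_1,m_2,\kappa_2,\dots),$$

and define a walk by $s_0=0$ and $s_v=s_{v-1}+(-1)^vd_v$. We call $v=1,2,\dots$ the *sites*. Site $v$ *crosses* a level $h\in\mathbf Z+\frac12$ if $h$ lies between $s_{v-1}$ and $s_v$. A *run* is a level together with a maximal interval of sites all of which cross it. Its *length* is its number of sites. Let $N\le\infty$ be the supremum of the lengths of the runs. If $N<\infty$, let $p$ be the largest value of $\omega(\ell)$ over the run lengths $\ell$, where

$$\omega(\ell)=\begin{cases}\ell/2,&\ell\text{ even},\\ \lfloor(\ell+1)/4\rfloor,&\ell\text{ odd}.\end{cases}$$

Distances between data are measured by the supremum of the norms of the blocks. Our results are as follows.

1. If $N<\infty$, then $\alpha(B)>0$ and $\inf_k\alpha(C_k)>0$ on an open dense set of data. If $N=\infty$, then $B$ has non-closed range on a non-empty open set.
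2. If $2\le N<\infty$, any data of norm at most 1 can be changed by at most $\epsilon\le1$ so that $\alpha(B)\ge c\epsilon^p$. The constant $c>0$ depends only on $D$ and $N$. For every such dimension sequence the exponent is best possible.
3. If $n_j>m_j$ for all $j$, then solution existence for every feasible $b$ is generic if and only if $N<\infty$.

Earlier work on existence treats a given pair $A,Q$, through closed sums of subspaces (Schochetman, Smith and Tsui, 2001) or oblique projections (Corach, Maestripieri and Stojanoff, 2002). For square invertible blocks, range closure is tied to exponential dichotomy (Ben-Artzi and Gohberg, 1991), and its stable failure is familiar from the dichotomy spectrum (Sacker and Sell, 1978). For stationary rectangular blocks, the generic Kronecker form is known (Demmel and Edelman, 1995). We know of no earlier criterion for arbitrary bounded stage sizes, nor of a determination of the exponent. The usual stability theory of closed range does not apply, since the generic $B$ may have infinite-dimensional kernel and cokernel.

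Several ingredients are borrowed. Over a finite horizon, the runs are the summands of the generic representation of a quiver of type $A$ (Abeasis, 1984), so the rank formula in Lemma A.1(i) is not new. Ranks of random block bidiagonal matrices over finite fields are studied by Mészáros (2025). Comparing minors of "constant plus generic" matrices by augmenting paths comes from the theory of mixed matrices (Murota, 2000). Lemma 2.5 is a variant of the roughness argument for dichotomies (Coppel, 1978). We prove what we need of these.

Section 2 proves the first two results, using two combinatorial lemmas from the Appendix. Section 3 applies them to $(\mathcal S)$. Section 4 treats production planning, and corrects the conclusion of the example in Schochetman, Smith and Tsui (1997).

## 2 GENERIC RANGE CLOSURE

Choose orthonormal bases of the $K_j$. The rows of $B$ then belong to the odd sites and its columns to the even sites. *Link* $v$ joins the sites $v$ and $v+1$, and carries the $d_v\times d_{v+1}$ matrix $X_v$, where

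$$X_{2j-1}=A_{jj}|K_j,\qquad X_{2j}=(A_{j+1,j}|K_j)^t.$$

Let $\mathcal X$ be the Banach space of all such sequences, with $\|X\|=\sup_v\|X_v\|$. The operator given by $X'$ is written $B'$.

For an interval $\Omega$ of sites, finite or not, $B_\Omega$ is the submatrix on the sites of $\Omega$. Thus $\alpha(C_k)=\alpha(B_{[1,2k]})$. The *runs of* $\Omega$ are the non-empty intersections of runs with $\Omega$, and $p(\Omega)$ is the largest value of $\omega$ on their lengths (zero if there are none).

A *flow* on a finite interval $W=[a,a']$ is a sequence of non-negative integers $\phi_{a-1},\dots,\phi_{a'}$, with $\phi_{a-1}=\phi_{a'}=0$, whose *slacks*

$$\sigma_v=d_v-\phi_{v-1}-\phi_v,\qquad v\in W,$$

are non-negative. Its *size* is $\sum\phi_v$, and $r(W)$ is the maximum size.

An interval $[u,w]\subseteq W$ is *augmenting* for $\phi$ if $w-u$ is odd, $\sigma_u,\sigma_w\ge1$, and $\phi_{u+1},\phi_{u+3},\dots,\phi_{w-2}\ge1$. Adding $1,-1,\dots,1$ on the links $u,\dots,w-1$ then increases the size by one. The *cost* of the interval is $(w-u+1)/2$.

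A *cut* is an interval of odd length which has a flow with zero slack at every site of the same parity as its ends. We call such a flow *saturating*. The cut is a *row cut* if its ends are odd sites, and a *column cut* if they are even. By Lemma A.2, any $N+1$ consecutive sites contain a cut.

A *matching* is a set of positions of $B_W$, in distinct rows and columns, each lying in some block $X_v$. Counting its positions in each block gives a flow, and every flow arises in this way. Since $\phi_{v-1}+\phi_v$ is the number of rows or columns used at site $v$, the flow depends only on the rows and columns used. Hence each minor of $B_W$ that is not identically zero has a well-defined flow $\psi$, and is homogeneous of degree $\psi_v$ in $X_v$. In particular, $\operatorname{rank}B_W\le r(W)$.

**Through Theorem 2.4, we assume $N<\infty$.** The letters $c,C$ denote positive constants depending only on $D$ and $N$. Put $\Lambda=6N+2$. Let $\delta_W(X)$ be the largest absolute value of a minor of $B_W$ of order $r(W)$, the empty minor being 1. Define

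$$\mathcal G=\{X\in\mathcal X:\ \inf_{|W|\le\Lambda}\delta_W(X)>0\}.$$

This set is open, because the minors involved have bounded order.

Let $X\in\mathcal G$ and $|W|\le\Lambda$. Then $B_W$ has rank $r(W)$. So $B_W$ is onto if $W$ is a row cut, and one-to-one if $W$ is a column cut. Let $\Gamma_W$ be the inverse of a submatrix attaining $\delta_W(X)$, padded with zeros. Then $B_W\Gamma_Wf=f$ for every $f$ in the range of $B_W$.

Now let $\Omega$ be any interval, with first site $a_0$. Divide it from the left into groups of $N+1$ sites, ignoring an incomplete last group. Choose a cut $J_i=[a_i,a_i']$ in the $i$th group, $i\ge1$. For $i\ge0$ put

$$Z_i=[a_i,a'_{i+1}],\qquad W_i=\{v\in\Omega:\ \operatorname{dist}(v,Z_i)\le2N\}.$$

If $\Omega$ is finite, the last $Z_i$ has no cut $J_{i+1}$, and it extends to the end of $\Omega$. We have $|W_i|\le\Lambda$, and each site lies in at most $C$ of the $W_i$. A site $v\in W_i$ is *masked* in $W_i$ if

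$$v<a_i\ \text{ and }\ v\equiv a_i \pmod 2,\qquad\text{or}\qquad v\ge a_{i+1}\ \text{ and }\ v\equiv a_{i+1}\pmod 2.$$

Here and below, clauses referring to a cut that does not exist are omitted.

**LEMMA 2.1.** Let $X\in\mathcal G$ and $G>0$. Suppose that, for every $i$, the entries of $\Gamma_{W_i}$ whose two indices belong to unmasked sites have absolute value at most $G$. Then $\alpha(B_\Omega)\ge c/G$.

PROOF. Let $f=B_\Omega x$. Let $f^i$ be the restriction of $f$ to $W_i$, with the masked rows set to zero.

We first show that $f^i$ is in the range of $B_{W_i}$. Restrict $x$ to $W_i$. Set it to zero to the left of $J_i$ if $J_i$ is a row cut, and to the right of $J_{i+1}$ if $J_{i+1}$ is a row cut. Beyond a column cut, $W_i$ ends at a column site or at an end of $\Omega$. Hence the image of this vector agrees with $f^i$ except on the rows of a row cut. The columns of that cut meet only its own rows and map onto them, so they can remove the discrepancy.

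Put $x^i=\Gamma_{W_i}f^i$. Let $z^i$ be $x^i$ with the masked columns set to zero, extended by zero to $\Omega$. By hypothesis, $\|z^i\|\le CG\|f^i\|$.

If $J_i$ is a column cut, then $x^{i-1}$, $x^i$ and $x$ all produce $f$ on its rows, so they agree on its columns. In this case let $g_i$ equal $X_{a_i-1}x_{a_i}$ at site $a_i-1$, if that site is in $\Omega$, and vanish elsewhere. In all other cases let $g_i=0$. Beyond a row cut, $W_i$ ends at a row site or at an end of $\Omega$, so extension by zero creates no further terms. Therefore

$$B_\Omega z^i=f\cdot\mathbf 1_{[a_i,a_{i+1})}+g_i-g_{i+1},$$

where a last interval extends to the end of $\Omega$. Summing over $i$, we find that $z=\sum z^i$ satisfies $B_\Omega z=f$. Bounded overlap gives $\|z\|\le CG\|f\|$. ∎

To obtain the exponent, fix $X$ with $\|X\|\le1$, and let $0<\epsilon\le1$ and $\tau=\epsilon/D$. Consider $X'=X+\tau\Xi$, where the entries $\xi$ of the blocks of $\Xi$ are variables in $[-1,1]$. Then $\|X'-X\|\le\epsilon$.

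Each minor of $B'_W$ is a polynomial which is affine in each $\xi$. Its monomials correspond to matchings $P$. The coefficient belonging to $P$ has absolute value

$$\tau^{|P|}\,|\det B[I,J]|, \tag{1}$$

where $I,J$ are the rows and columns of the minor not used by $P$. We call $(I,J,P)$ a *term* of order $|I|+|P|$, and (1) its *value*. The flow of a non-zero term is the flow of its minor. Let $\Delta_W$ be the largest value of a term of order $r(W)$. Taking $I=J=\emptyset$ shows that $\Delta_W\ge\tau^{r(W)}$.

**LEMMA 2.2.** Suppose the flow of a non-zero term of order $r(W)-1$ has an augmenting interval of cost $q$. Then the value of the term is at most $(D^2/\tau)^q\Delta_W$.

PROOF. Let the interval be $[u,w]$. We remove one unit of flow from each of the links $v=u+1,u+3,\dots,w-2$ in turn.

If $P$ has a position in $X_v$, delete it. This does not decrease the value. Otherwise $\det B[I,J]$ is homogeneous of positive degree in $X_v$. That block has at most $D^2$ entries, each at most 1 in absolute value. By Euler's identity, one of them has a cofactor of absolute value at least $D^{-2}|\det B[I,J]|$. Delete its row from $I$ and its column from $J$.

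Every site of $[u,w]$ now has an unused row or column. We may therefore add to $P$ one position in each of $X_u,X_{u+2},\dots,X_{w-1}$. The result is a term of order $r(W)$, and its value is at least $D^{-2(q-1)}\tau^q$ times the original value. ∎

**LEMMA 2.3.** The variables can be chosen so that $\delta_W(X')\ge c\Delta_W$ for all $W$ with $|W|\le\Lambda$ simultaneously.

PROOF. For each such $W$, select a minor of order $r(W)$ having a coefficient of absolute value $\Delta_W$. Each variable occurs in at most $\Lambda^2$ of these polynomials. Put $\rho=1/(4\Lambda^2)$. For real $\beta,\gamma$, the inequality

$$|\beta+\gamma\xi|\ge\rho\max(|\beta|,|\gamma|)$$

holds throughout $[-1,1]$ if $|\beta|\ge2|\gamma|$. Otherwise it holds outside an interval of length $4\rho$.

Now fix the variables one at a time. In each polynomial containing the current variable $\xi$, choose a coefficient of largest absolute value, and pair its monomial with the one that differs from it by the factor $\xi$. The intervals excluded by these pairs have total length at most 1. So some $\xi\in[-1,1]$ preserves at least the fraction $\rho$ of the largest coefficient of every polynomial. Each polynomial has at most $\Lambda D^2$ variables, and we may take $c=\rho^{\Lambda D^2}$. ∎

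**THEOREM 2.4.** Suppose $N<\infty$.

(i) The set $\mathcal G$ is open and dense in $\mathcal X$, and $\inf_\Omega\alpha(B_\Omega)>0$ for each $X\in\mathcal G$.

(ii) If $\|X\|\le1$ and $0<\epsilon\le1$, there is $X'\in\mathcal G$ with $\|X'-X\|\le\epsilon$ such that

$$\alpha(B'_\Omega)\ge c\,\epsilon^{p(\Omega)}\quad\text{for every interval }\Omega.$$

PROOF. The $X'$ of Lemma 2.3 lies in $\mathcal G$, since $\Delta_W\ge\tau^{\Lambda D}$. Density follows by scaling. For $X\in\mathcal G$, Cramer's rule bounds the entries of the $\Gamma_W$ uniformly, so Lemma 2.1 gives (i).

For (ii), take the same $X'$, and fix $\Omega$ and $W=W_i$. Consider a non-zero entry of $\Gamma_W$, formed for $X'$, whose indices belong to unmasked sites $u<w$. Up to sign it is the quotient of a minor of order $r(W)-1$ by a minor of absolute value $\delta_W(X')$. Let $\phi$ and $\phi^\circ$ be their respective flows. The minors differ by one index at each of $u$ and $w$. Hence $\phi^\circ-\phi$ equals $1,-1,\dots,1$ on the links $u,\dots,w-1$, and vanishes elsewhere.

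Call the two parts of $W\setminus Z_i$ the *margins*. The unmasked sites of a margin all have the same parity, so at most one of $u,w$ lies in it. If $u$ lies in the left margin, then $a_i-1-u$ is even. It follows that $\phi$ and $\phi^\circ$ have the same total on the links inside the left margin. The same holds on the right.

We now modify $\phi^\circ$. For each of the cuts $[a,a']=J_i,J_{i+1}$, replace its values on the links $a-1,\dots,a'$ by a saturating flow of the cut. Each of these links has exactly one end at a site of the cut with the parity of $a$, so the size does not decrease. The new flow vanishes on the links joining $Z_i$ to the margins. We may therefore replace its values inside the margins by those of $\phi$, which leaves the size unchanged. This gives a maximum flow which differs from $\phi$ only on links having an end in $Z_i$.

By Lemma A.1(ii), some run of $W$ within distance 1 of $Z_i$, of length $\ell$ say, contains an augmenting interval for $\phi$ of cost at most $\omega(\ell)$. Runs have at most $N$ sites, so this is a whole run of $\Omega$. The cost is thus at most $p(\Omega)$.

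The numerator of our entry is a sum of at most $C$ non-zero terms, all with flow $\phi$. By Lemmas 2.2 and 2.3, the entry is at most $C\epsilon^{-p(\Omega)}$ in absolute value. Lemma 2.1 completes the proof. ∎

We turn to the opposite inequality, and no longer assume that $N$ is finite. On vectors $z=(z_v)_{v\in\Omega}$, $z_v\in\mathbf R^{d_v}$, define the self-adjoint operator

$$(Tz)_v=X_{v-1}^tz_{v-1}+X_vz_{v+1},$$

omitting sites outside $\Omega$. It acts as $B_\Omega$ on the even sites and as $B_\Omega^*$ on the odd ones, so $\alpha(T)=\alpha(B_\Omega)$.

Fix a run of $\Omega$ with level $h$ and sites $[a,a']$, where $a'=\infty$ is allowed. Put $\lambda_v=|s_v-h|-\frac12$. On the run, $d_v=\lambda_{v-1}+1+\lambda_v$, and we split $z_v=(z_v^-,z_v^0,z_v^+)$ accordingly. Let $0<\eta\le\frac14$. Given weights $\theta_v\in\{\eta,1\}$, define $X_v$ for $a\le v<a'$ by

$$\langle z_v,X_vz_{v+1}\rangle=\langle z_v^+,z_{v+1}^-\rangle+\theta_vz_v^0z_{v+1}^0. \tag{2}$$

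If $a-1\in\Omega$, that site does not cross $h$, so $d_{a-1}\le\lambda_{a-1}$. We then regard $\mathbf R^{d_{a-1}}$ as a coordinate subspace of $\mathbf R^{\lambda_{a-1}}$, and put $\langle z_{a-1},X_{a-1}z_a\rangle=\langle z_{a-1},z_a^-\rangle$. Define $X_{a'}$ symmetrically. All these blocks have norm at most 1.

Let $T'$ be the operator of any $X'$ whose blocks on these links are within $\eta/100$ of those just defined. The other blocks of $X'$ are arbitrary.

**LEMMA 2.5.** Let $u\le w$ be sites of the run with $w-u$ even. There is a vector $z$ supported on $u,u+2,\dots,w$ with the following properties.

(i) $T'z$ vanishes except at $u-1$ and $w+1$.

(ii) On the support, $z_v^0\ne0$ and $\|z_v^\pm\|\le|z_v^0|/10$. For $v<w$, the numbers $\theta_v|z_v^0|$ and $\theta_{v+1}|z_{v+2}^0|$ are within a factor 2 of each other.

(iii) If $u=a$, then $T'z$ has no non-zero component at $u-1$. Otherwise $(T'z)_{u-1}$ is within $\theta_{u-1}|z_u^0|/50$ of $(0,\theta_{u-1}z_u^0,0)$. The symmetric statement holds at $w+1$.

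PROOF. For $z$ with the stated support, put $e=(T'-T)z$. Impose the linear equations

$$(T'z)_v=0\quad(v=u+1,u+3,\dots,w-1),\qquad z_u^-+e_{u-1}^+=0,\qquad z_w^++e_{w+1}^-=0.$$

If $u=a$, then $e_{u-1}^+$ means $e_{a-1}$ viewed in $\mathbf R^{\lambda_{a-1}}$, or zero if $a-1\notin\Omega$. The same convention applies on the right. There is one more unknown than there are equations, so a non-zero solution exists. It satisfies (i).

Let $\nu_v=\max(\|z_v^-\|,|z_v^0|,\|z_v^+\|)$, with $\nu_{u-2}=\nu_{w+2}=0$. Since $\|z_v\|\le2\nu_v$, the equations give

$$\|z_v^\pm\|\le\frac{\eta}{50}(\nu_v+\nu_{v\pm2}), \tag{3}$$

$$|\theta_vz_v^0+\theta_{v+1}z_{v+2}^0|\le\frac{\eta}{50}(\nu_v+\nu_{v+2})\qquad(v<w). \tag{4}$$

Suppose that $\nu_{v+2}>(4/\eta)\nu_v$ for some $v\in\{u,u+2,\dots,w-2\}$, and take the largest such $v$. By (3) and (4), both $\|z_{v+2}^-\|$ and $|z_{v+2}^0|$ are less than $\nu_{v+2}$. By maximality, $\nu_{v+4}\le(4/\eta)\nu_{v+2}$, so (3) also gives $\|z_{v+2}^+\|\le\nu_{v+2}/10$. This contradicts the definition of $\nu_{v+2}$.

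The symmetric argument excludes $\nu_v>(4/\eta)\nu_{v+2}$. Hence $\nu_u,\nu_{u+2},\dots,\nu_w$ are all positive, and (3) gives $\|z_v^\pm\|\le\nu_v/10$. Thus $\nu_v=|z_v^0|$. Since the weights are at least $\eta$, (4) gives the rest of (ii).

If $u=a$, the left boundary equation says that $T'z$ has no component at $a-1$. Otherwise it gives

$$(T'z)_{u-1}=(e_{u-1}^-,\ \theta_{u-1}z_u^0+e_{u-1}^0,\ 0),$$

where $\|e_{u-1}\|\le\eta\nu_u/50$. The right end is treated in the same way. ∎

**LEMMA 2.6.** Let $q\ge1$, and let $t$ be a site of the run at odd distance from one of its ends. Suppose that on each side of $t$, either the run ends at $t$, or the first $2q-1$ links lie in the run and have weights $\eta,1,\eta,\dots,1,\eta$. Then $\alpha(B'_\Omega)\le2(2\eta)^q$.

PROOF. Apply Lemma 2.5 between the specified end and the neighbor of $t$ on that side. We obtain $x$ such that $T'x$ is supported at $t$, where it lies within $|\beta|/50$ of some $(0,\beta,0)\ne0$.

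Apply the lemma again between $t-2q+2$ and $t+2q-2$, stopping at $t$ on a side where the run ends there. Call the result $y$, normalized by $y_t^0=1$. By (ii), each move of two sites away from $t$ multiplies $|y_v^0|$ by at most $2\eta$. By (iii),

$$\|T'y\|\le\sqrt2\cdot\tfrac{51}{50}\,\eta\,(2\eta)^{q-1}\le(2\eta)^q.$$

Since $\|y_t^\pm\|\le1/10$, we have $|\langle y,T'x\rangle|\ge\frac12\|T'x\|$. The vector $T'x$ is non-zero and orthogonal to $\ker T'$. So $y$ is at distance at least $\frac12$ from $\ker T'$, and the bound follows. ∎

**THEOREM 2.7.**

(i) Suppose $\Omega$ has a run of finite length $\ell\ge2$, and let $0<\epsilon\le1/400$. There is $X$ with $\|X\|\le1$ such that $\alpha(B'_\Omega)\le2(200\epsilon)^{\omega(\ell)}$ whenever $\|X'-X\|\le\epsilon$.

(ii) If $N=\infty$, there is $X$ with $\|X\|\le1$ such that $B'$ has non-closed range whenever $\|X'-X\|\le1/400$.

PROOF. (i) Take $\eta=100\epsilon$ and $q=\omega(\ell)$. If $\ell$ is even, take $t=a$. If $\ell$ is odd, take $t=a+2q-1$. In the odd case $\ell\ge4q-1$, so there are enough links on both sides. Choose the weights required by Lemma 2.6, let the other weights be 1, and let the unspecified blocks be zero.

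(ii) Take $\eta=\frac14$, and let $\Omega$ consist of all sites. Suppose first that all runs are finite. Each site lies in at most $D$ runs, so there are runs of lengths tending to infinity whose enlarged intervals $[a-1,a'+1]$ are disjoint. Make the construction of (i) on each.

If instead there is an infinite run $[a,\infty)$, choose widely separated sites $t_q$ at odd distance from $a$. Give the $2q-1$ links on each side of $t_q$ the weights of Lemma 2.6.

In either case $\alpha(B')\le2^{1-q}$ for arbitrarily large $q$. Hence $\alpha(B')=0$. ∎

**COROLLARY.** If $2\le N<\infty$ and $0<\epsilon\le1/400$, then

$$c\,\epsilon^p\ \le\ \inf_{\|X\|\le1}\ \sup_{\|X'-X\|\le\epsilon}\alpha(B')\ \le\ 2(200\epsilon)^p,$$

where $c>0$ depends only on $D$ and $N$.

## 3 AN APPLICATION TO INFINITE HORIZON OPTIMIZATION

Fix the costs and the stage sizes in $(\mathcal S)$. Let $\mathcal A$ be the Banach space of bounded constraint data $(A_{i,i-1},A_{ii})$. Call $A\in\mathcal A$ *solvable* if $(\mathcal S)$ has an optimal solution for every $b$ in the range of $A$. To pass from Theorem 2.7 to non-existence, we need the following standard converse to the existence theorem.

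**LEMMA 3.1.** Suppose $A$ has closed range and $B$ does not. Then the right-hand sides admitting an optimal solution form a set of first category in the range of $A$.

PROOF. Take $b$ in the closure of the range of $B$, but not in that range. Then $b$ is in the range of $A$. We can write $b=Bz+f$ with $z\in K$ and $\|f\|$ arbitrarily small. Since $f$ is in the range of $A$, we have $f=Az'$ with $\|z'\|\le\|f\|/\alpha(A)$. The feasible point $z+z'$ has cost at most $\|Q\|\,\|z'\|^2$, so the infimum is zero. It is not attained, because a point of zero cost lies in $K$.

A point $x$ is optimal for the right-hand side $Ax$ exactly when $Qx\perp\ker A$. These points form a closed subspace, and we have just seen that $A$ does not map it onto the range of $A$. By the open mapping theorem, its image is of first category there. ∎

**THEOREM 3.2.**

(i) If $N<\infty$, there is an open dense subset of $\mathcal A$ on which $\inf_k\alpha(C_k)>0$ and $A$ is solvable.

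(ii) Suppose $N=\infty$, and suppose that the walk of the sequence $(m_1,n_1,m_2,n_2,\dots)$ has runs of bounded length. This last condition holds if $n_j>m_j$ for all $j$. Then there is a non-empty open subset of $\mathcal A$ on which $A$ has closed range, and $(\mathcal S)$ has no optimal solution for a residual set of feasible $b$.

PROOF. The restriction map $\mathcal A\to\mathcal X$ is a bounded linear surjection, so it is continuous and open. Part (i) follows from Theorem 2.4(i) and the existence theorem quoted in section 1.

For (ii), apply Theorem 2.4(i) with $n_j$ in place of $\kappa_j$. It shows that $A$ has closed range on an open dense set. Intersect this set with the open set given by Theorem 2.7(ii), and apply Lemma 3.1.

Finally, suppose $n_j>m_j$ for all $j$. In the second walk, the values $s_{2j}$ are then strictly increasing integers. Each step crossing a level $h$ has one of these values as an endpoint, and that value lies in $(h,h+D)$. So each run has at most $2D$ sites. ∎

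EXAMPLE. Suppose $m_j=m\ge1$ and $\kappa_j=\kappa\ge1$ are constant, while the matrices vary with time.

- If $\kappa=m$, then $N=\infty$.
- If $\kappa>m$, the runs at negative levels have even length, the longest being $2\lceil m/(\kappa-m)\rceil$. The other runs have odd length and are at most one site longer. Hence $p=\lceil m/(\kappa-m)\rceil$.
- If $\kappa<m$, all runs have odd length, the longest being $2\lceil\kappa/(m-\kappa)\rceil+1$. Hence $p=\lceil\kappa/(2m-2\kappa)\rceil$.

REMARKS. Average dimensions do not decide the question. Let $m_j=m$, and let $\kappa_j$ alternate between $m+1$ and $m-1$. Then $N=2$ if $m=1$, whereas every site crosses the level $-\frac12$ if $m\ge2$.

The additional hypothesis in (ii) cannot simply be dropped. Let $m_j=n_j=1$, $Q_1=1$, and $Q_j=0$ for $j\ge2$. Then $N=\infty$. However, the cost depends only on $x_1$, whose feasible values form an affine subset of $\mathbf R$, so every $A$ is solvable.

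## 4 AN APPLICATION TO CONTROL THEORY

Consider a production planning problem with $m\ge1$ products:

$$\min\sum_{j=1}^\infty\big[\langle y_j,R_jy_j\rangle+\|u_j\|^2\big]$$

subject to

$$y_j=F_jy_{j-1}+u_j-b_j,\quad j=1,2,\dots,\qquad \sum_{j=1}^\infty\big(\|y_j\|^2+\|u_j\|^2\big)<\infty. \qquad(\mathcal R)$$

Here $y_j,u_j,b_j\in\mathbf R^m$ are inventory, production and demand. Any initial inventory is absorbed in $b_1$, so that $y_0=0$. The bounded sequence $F=(F_j)$ describes the growth, decay and conversion of stock between periods. The inventory costs $R_j$ satisfy our standing assumptions on costs. Let $z$ be the supremum of the numbers of consecutive periods in which $R_j=0$.

**THEOREM 4.1.** If $z<\infty$, then for an open dense set of sequences $F$, problem $(\mathcal R)$ has an optimal solution for every square-summable demand. If $z=\infty$, then for a non-empty open set of sequences $F$, it has no optimal solution for a residual set of demands.

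PROOF. Production is unrestricted, so $A$ is onto. By Lemma 3.1 and the existence theorem, it suffices to decide whether $B$ has closed range.

Here $s_{2j}=-\sum_{i\le j}\operatorname{rank}R_i$. If $z<\infty$, this sequence takes each value at most $z+1$ times. A step crossing $h$ has one of these values, lying in $(h,h+m)$, as an endpoint. Hence $N\le2m(z+1)$. Conversely, $k$ consecutive periods with $R_j=0$ give $2k+1$ consecutive steps of size $m$, and these cross a common level. So $N<\infty$ if and only if $z<\infty$.

It remains to transfer Theorems 2.4(i) and 2.7(ii) from $X$ to $F$. Let $Y=(Y_j)$ range over the bounded sequences of $m\times m$ matrices with bounded inverses. These form an open dense set of bounded sequences, by the singular value decomposition. Multiplying the $j$th constraint by $Y_j$ does not affect range closure.

The map $(Y,F)\mapsto(Y_j,-Y_jF_j)_j$ is a homeomorphism onto an open dense set of pairs of bounded sequences. Restricting these blocks to $\ker R_j$ and $\ker R_{j-1}$ is a bounded linear surjection onto $\mathcal X$. Thus open dense subsets of $\mathcal X$, and non-empty open subsets, pull back to sets of the same kind. Projection onto $F$ preserves both properties. ∎

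Thus a charge on inventory in a single direction, repeated at bounded intervals, is enough for generic existence with any number of products. For one product and $z<\infty$, we have $N=2z+1$, and the exponent of section 2 is $p=\lceil z/2\rceil$.

REMARK. Schochetman, Smith and Tsui (1997, section 4) treat $m=1$ and $F_j=1$, and conclude that an optimal solution exists for every pattern of zero inventory costs. A restriction on the pattern is needed. Take $R_1=1$ and $b_1=-1$, with $R_j=0$ and $b_j=0$ for $j\ge2$. The cost is

$$y_1^2+(y_1-1)^2+\sum_{j\ge2}(y_j-y_{j-1})^2.$$

Letting $y_j$ decrease slowly and linearly from $\frac12$ to 0 shows that the infimum is $\frac12$. Attaining it would require $y_j=\frac12$ for all $j$, which is not square-summable. In their notation, the diagonal entries of $C_kC_k^*$ should be $\delta_j+\delta_{j-1}$ rather than $2\delta_j+\delta_{j-1}$. The existence theorem used above does not depend on that computation.

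## APPENDIX

We prove here the two facts about flows used in section 2.

**LEMMA A.1.** Let $W$ be a finite interval.

(i) $r(W)=\sum\lfloor\ell/2\rfloor$, summed over the runs of $W$, where $\ell$ denotes length.

(ii) Let $\phi$ be a flow of size $r(W)-1$. Suppose some maximum flow differs from $\phi$ only on links with both ends in an interval $Z$. Then some run of $W$ meets $Z$ and contains an augmenting interval for $\phi$ of cost at most $\omega(\ell)$, where $\ell$ is the length of that run.

PROOF. Given any flow $\phi$, define a second walk by $\tilde s_v=s_v-(-1)^v\phi_v$. Then

$$\tilde s_v-\tilde s_{v-1}=(-1)^v\sigma_v,$$

and $\tilde s_{v-1},\tilde s_v$ lie in the closed interval between $s_{v-1}$ and $s_v$. So whenever $\tilde s$ crosses a level, $s$ crosses it at the same site and in the same direction.

For a run of $W$ with level $h$ and sites $[a,a']$, let $\chi$ be the number of its sites at which $\tilde s$ crosses $h$. Summing over the runs gives $\sum\chi=\sum\sigma_v$ and $\sum\ell=\sum d_v$. The size of $\phi$ is therefore

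$$\sum(\ell-\chi)/2. \tag{5}$$

The points $\tilde s_{a-1}$ and $s_{a-1}$ are on the same side of $h$. Indeed, they are equal if $a$ is the first site of $W$, and otherwise both lie on step $a-1$, which does not cross $h$. The same holds for $\tilde s_{a'}$ and $s_{a'}$. Hence $\chi\equiv\ell\pmod2$.

Let $u<w$ be consecutive sites of the run at which $\tilde s$ crosses $h$. The crossings have opposite directions, so $w-u$ is odd. Also $\sigma_u,\sigma_w\ge1$. The points $\tilde s_u,\dots,\tilde s_{w-1}$ lie on the same side of $h$ as $s_u$, while $s_{u+1},s_{u+3},\dots,s_{w-2}$ lie on the other side. Thus $\phi_{u+1},\phi_{u+3},\dots,\phi_{w-2}$ are positive, and $[u,w]$ is augmenting.

A maximum flow must therefore have $\chi\le1$ on every run. With (5) and the parity of $\chi$, this proves (i).

If $\phi$ has size $r(W)-1$, then (5) shows that exactly one run has $\chi\ge2$. If its length $\ell$ is even, then $\chi=2$, and it contains an augmenting interval of cost at most $\ell/2$. If $\ell$ is odd, then $\chi=3$. The run then contains two augmenting intervals sharing one site, whose costs add up to at most $(\ell+1)/2$. One of them has cost at most $\lfloor(\ell+1)/4\rfloor$.

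Passing to the given maximum flow changes $\chi$ on this run, and changes only steps belonging to $Z$. So the run meets $Z$. ∎

**LEMMA A.2.** If $N<\infty$, every interval of $N+1$ sites contains a cut.

PROOF. The sites of the interval cross no common level. Let $[a,a']$ be a minimal subinterval with this property. If $a=a'$, then $d_a=0$ and we have a cut. Otherwise all its $d_v$ are positive. Two adjacent non-zero steps cross a common level, so $a'\ge a+2$.

By minimality, the sites of $[a,a'-1]$ cross a level $h$, and those of $[a+1,a']$ cross a level $h'\ne h$. Reflecting the walk if necessary, assume $h<h'$. The points $s_a,\dots,s_{a'-1}$ lie alternately below $h$ and above $h'$, in some order. Site $a$ does not cross $h'$, and site $a'$ does not cross $h$. Hence

$$s_a<h<s_{a-1}<h',\qquad h<s_{a'}<h'<s_{a'-1}.$$

In particular, $a'-a$ is even. Moreover $s_{a-1}\le s_{a'}$, since otherwise every site of $[a,a']$ would cross $s_{a'}+\frac12$.

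Put $\phi_v=|s_v-s_{a-1}|$ for $a\le v\le a'-2$, and $\phi_{a'-1}=d_{a'}$. All slacks vanish except $\sigma_{a'-1}=s_{a'}-s_{a-1}\ge0$. This is a saturating flow. ∎

**COROLLARY.** $N<\infty$ if and only if there is $L$ such that any $L$ consecutive terms of $(m_1,\kappa_1,m_2,\kappa_2,\dots)$ contain a segment of odd length with

$$d_a-d_{a+1}+\dots+d_{a'}\le0.$$

PROOF. Every cut satisfies this inequality, so Lemma A.2 gives one direction. Conversely, an odd number of consecutive steps within a run ends on the opposite side of the level from where it began. Their alternating sum is therefore positive, so every run has fewer than $L$ sites. ∎
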